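\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\dn}{dn}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathcal{R}}

\title{Optimal Iterations for the Matrix Square Root on Complex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gawlik showed that the best relative rational approximants of $\sqrt z$ on a positive interval obey a recursion, which gives rise to the Zolotarev iterations for the matrix square root. We determine where in the complex plane such recursions hold. Let $S$ be an infinite compact subset of $\C\setminus(-\infty,0]$, and let $g$ be a nondegenerate rational function of type $(m,m-1)$ or $(m,m)$. If $\sqrt S$ is a union of fibers of the map $w\mapsto w/g(w^2)$, then composing $g$ with a best approximant on the image of $S$ gives a best approximant on $S$, among all complex rational functions of the resulting type. If it is not, and $S$ has connected complement and no relatively open piece of zero capacity, then such compositions are exponentially worse than best. It follows that the rescaled Zolotarev iterates are exactly optimal on a one-parameter family of regions exhausting the slit plane. We find their error on these regions in closed form, and deduce a bound for the matrix iteration that holds at every step and is sharp for normal matrices.
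\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A$ be a square matrix with no eigenvalues on $(-\infty,0]$. The Newton and Pad\'e iterations for its principal square root can be written as
\begin{equation}\label{matit}
X_{k+1}=X_k\,h_k(X_k^{-2}A),\qquad X_0=I,
\end{equation}
with rational functions $h_k$ of low degree. For Newton's method, $h_k(z)=(1+z)/2$. The iterates are $X_k=f_k(A)$, where
\begin{equation}\label{scalit}
f_{k+1}(z)=f_k(z)\,h_k\!\left(\frac{z}{f_k(z)^2}\right),\qquad f_0(z)=1 .
\end{equation}
Their accuracy is governed by the relative error
\begin{equation}\label{err}
e(r,S)=\max_{z\in S}\left|r(z)/\sqrt z-1\right|
\end{equation}
of $r=f_k$ on a set $S$ containing the spectrum of $A$.

The degree of $f_k$ grows exponentially with $k$, while the number of parameters in~\eqref{scalit} grows only linearly. Nevertheless, Gawlik~\cite{G19} showed that for $S=[\alpha^2,1]$ the $h_k$ can be chosen so that a multiple of each $f_k$ minimizes~\eqref{err} among rational functions of its type. He called the resulting methods \emph{Zolotarev iterations}. The lowest-order case goes back to~\cite{Ru,Ni} and was applied to matrices by Beckermann~\cite{Be}. The general case rests on the composition law for Zolotarev's approximants of the sign function~\cite{NF}; see also~\cite{Bo}. Gawlik and Nakatsukasa~\cite{GN} later found a similar recursion on arcs of the unit circle, within the class of approximants of modulus one. For $p$th roots with $p>2$, the iterates equioscillate but are not best approximants in general~\cite{G21}.

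The optimality in these results comes from equioscillation on a line or a circle. For general complex spectra, \cite{G19} gives an upper bound on the error but no optimality statement. In this paper we prove a composition law for best approximants on complex sets. Its only geometric hypothesis is that $\sqrt S$ be a union of fibers of the map defined by the inner function. We also prove a converse. On a compact set with connected complement and no relatively open piece of zero capacity, an iteration~\eqref{scalit} with nondegenerate steps is, up to scaling, either exactly optimal at every step or exponentially far from optimal. For the Zolotarev iterations, we find all such sets on which the first alternative occurs, together with the exact error.

These results have well-known polynomial counterparts. Faber~\cite{Fa} showed that the Chebyshev polynomials of an interval remain extremal on confocal ellipses. Kamo and Borodin~\cite{KB} showed that Chebyshev polynomials of polynomial preimages are compositions. We borrow the device of summing over fibers from that theory. It does not apply directly here, because summing a rational function over fibers does not lower its degree.

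The rational analogues of the confocal ellipses are the ``elliptic function regions'' of Ellner and Wachspress~\cite{EW}, who showed that the ADI parameters of an interval are nearly optimal on them. For Zolotarev's problems on general complex sets, the available tools include asymptotic rates~\cite{Go}, near-circularity estimates~\cite{St}, conditions for local optimality~\cite{IT}, upper bounds from Faber rational functions~\cite{RTW}, and numerical methods~\cite{TW}. Trefethen and Wilber~\cite{TW} note that exact solutions are known only in rare cases involving intervals, disks, or an annulus. We know of no earlier proof of exact optimality on the elliptic function regions, or of a composition law on general sets.

Section~\ref{sec:results} contains the statements and Section~\ref{sec:proofs} the proofs. Section~\ref{sec:practical} explains how the error formula can be used in a computation, and Section~\ref{sec:examples} treats some other sets.

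\section{Statement of Results}\label{sec:results}

Throughout, $S$ is an infinite compact subset of $\C\setminus(-\infty,0]$. Its image $\sqrt S$ under the principal square root lies in the open right half-plane $H_+$. We write $H_-=-H_+$.

\paragraph{A composition law for best approximants}
For $n\ge1$, let $\R_n$ be the set of rational functions with complex coefficients and type $(m,\ell)$, where $m+\ell+1=n$ and $\ell\in\{m-1,m\}$. We call $n$ the \emph{order}. Thus $\R_1$ consists of the constants. We will see that $e(\cdot,S)$ has a unique minimizer in $\R_n$. Denote it by $r_n(\cdot,S)$, and denote its error by $\varepsilon_n(S)$.

For a nonzero $g\in\R_d$, the odd function
\[
T_g(w)=\frac{w}{g(w^2)}
\]
has degree at most $d$. We call $g$ \emph{nondegenerate} if this degree equals $d$. We say that $S$ is \emph{saturated for $g$} if
\[
T_g^{-1}\bigl(T_g(\sqrt S)\bigr)=\sqrt S,
\]
with the preimage taken in the Riemann sphere. Neither property changes when $g$ is multiplied by a nonzero constant.

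\begin{theorem}\label{thm:comp}
Let $g\in\R_d$ be nondegenerate, and let $S$ be saturated for $g$. Scale $g$ so that $\Re(\sqrt z/g(z))>0$ on $S$; the scaling $g(0)=1$ is always possible and has this property. Put $S_g=\{z/g(z)^2:z\in S\}$. Then, for every $n\ge1$,
\begin{equation}\label{comp}
r_{nd}(z,S)=g(z)\,r_n\!\left(\frac{z}{g(z)^2},S_g\right),\qquad
\varepsilon_{nd}(S)=\varepsilon_n(S_g).
\end{equation}
In particular, $r_d(\cdot,S)$ is a constant multiple of $g$.
\end{theorem}

No symmetry, smoothness, or connectedness is required of $S$, and $g$ need not have real coefficients. The recursion in~\cite{G19} is the case in which $S$ and $S_g$ are intervals.

\paragraph{The converse}
Call $S$ \emph{full} if $\C\setminus S$ is connected and every nonempty relatively open subset of $S$ has positive logarithmic capacity. Finite disjoint unions of arcs and closed Jordan domains are full.

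\begin{theorem}\label{thm:converse}
Let $S$ be full, and let $g\in\R_d$ be nondegenerate. If $S$ is not saturated for $g$, then there is $\theta>1$ such that, for all sufficiently large $n$, every function $r(z)=g(z)h(z/g(z)^2)$ with $h\in\R_n$ satisfies
\[
e(r,S)\ge\theta^{nd}\,\varepsilon_{nd}(S).
\]
\end{theorem}

\begin{corollary}\label{cor:dich}
Let $S$ be full. Define $f_k$ by~\eqref{scalit}, where each $h_k\in\R_{p_k}$ is nondegenerate and $p_k\ge2$. Put $N_k=p_0\cdots p_{k-1}$ and $e_k=\inf_{c\in\C}e(cf_k,S)$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $k$, a multiple of $f_k$ is the best approximant on $S$ of order $N_k$.
\item[(b)] $\liminf_{k\to\infty}\bigl(e_k/\varepsilon_{N_k}(S)\bigr)^{1/N_k}=1$.
\item[(c)] $S$ is saturated for every $f_k$.
\end{enumerate}
\end{corollary}

Thus an iteration cannot attain the optimal rate of convergence on a full set without being exactly optimal, up to scaling, at every step.

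\paragraph{Zolotarev iterations in the complex plane}
Fix $m\ge1$, $\ell\in\{m-1,m\}$, and $\alpha\in(0,1)$, and put $p=m+\ell+1$. Let $\hat r(z,\alpha)$ be Zolotarev's best approximant of type $(m,\ell)$ on $[\alpha^2,1]$, scaled so that the minimum of $\hat r/\sqrt z$ on that interval is $1$. The Zolotarev iteration of~\cite{G19} is~\eqref{matit}--\eqref{scalit} with
\begin{equation}\label{zolo}
h_k=\hat r(\cdot,\alpha_k),\qquad
\alpha_{k+1}=\frac{\alpha_k}{\hat r(\alpha_k^2,\alpha_k)},\qquad \alpha_0=\alpha .
\end{equation}

Let $\sn(\cdot;\alpha)$ be Jacobi's elliptic sine, $K(\alpha)$ the complete elliptic integral of the first kind, and $\alpha'=\sqrt{1-\alpha^2}$. Put $\rho=\rho(\alpha)=\exp(\pi K(\alpha)/K(\alpha'))$. For $z\notin(-\infty,0]$, write $\sqrt z=\alpha\sn(u;\alpha)$ with $0<\Re u\le K(\alpha)$, and set $\varphi(z)=\exp(\pi u/K(\alpha'))$. The modulus $|\varphi(z)|\in(1,\rho]$ is well defined. Let
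\[
\Sigma_\gamma=\{z\notin(-\infty,0]:|\varphi(z)|\ge\gamma\},\qquad 1<\gamma\le\rho .
\]
Then $\Sigma_\rho=[\alpha^2,1]$. The other $\Sigma_\gamma$ are closed Jordan domains, and they exhaust the slit plane as $\gamma\downarrow1$.

Let $\beta^2$ be the smallest real point of $\Sigma_\gamma$, with $0<\beta\le\alpha$. We add one scalar sequence to~\eqref{zolo}:
\begin{equation}\label{beta}
\beta_{k+1}=\frac{\beta_k}{\hat r(\beta_k^2,\alpha_k)},\quad\beta_0=\beta,\qquad
c_k=\frac{2\alpha_k\beta_k}{\alpha_k+\beta_k^2},\qquad
\delta_k=\frac{\alpha_k-\beta_k^2}{\alpha_k+\beta_k^2}.
\end{equation}

\begin{theorem}\label{thm:zolo}
Let $f_k$ be the Zolotarev iterates, and let $1<\gamma\le\rho$. For every $k\ge0$, with $N=p^k$,
\begin{equation}\label{exact}
r_N(\cdot,\Sigma_\gamma)=c_kf_k,\qquad \varepsilon_N(\Sigma_\gamma)=\delta_k,
\end{equation}
and
\begin{equation}\label{bounds}
\frac{2}{\gamma^N+\gamma^{-N}}\le\delta_k\le2\gamma^{-N}\left(1+(\gamma/\rho)^{2N}\right).
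\end{equation}
Conversely, if $S$ is full and a multiple of $f_k$ equals $r_{p^k}(\cdot,S)$ for infinitely many $k$, then $S=\Sigma_\gamma$ for some $\gamma\in(1,\rho]$.
\end{theorem}

For $\gamma=\rho$ we have $\beta_k=\alpha_k$ and $c_k=2\alpha_k/(1+\alpha_k)$, which recovers the optimality theorem of~\cite{G19}.

To pass to matrices, recall that $S$ is \emph{$L$-spectral} for $A$ if $\|f(A)\|_2\le L\max_S|f|$ for all $f$ analytic near $S$.

\begin{corollary}\label{cor:matrix}
Let $A$ have no eigenvalues on $(-\infty,0]$, and suppose that a compact subset of $\Sigma_\gamma$ is $L$-spectral for $A$. Then the Zolotarev iterates satisfy
\begin{equation}\label{matbound}
\|c_kX_kA^{-1/2}-I\|_2\le L\delta_k\qquad(k\ge0).
\end{equation}
Over normal matrices with spectrum in $\Sigma_\gamma$, the maximum of the left-hand side is $\delta_k$. Every other function in $\R_{p^k}$ has a strictly larger worst-case error on this class.
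\end{corollary}

The estimate in~\cite[Section 2]{G19} uses the scale factor $2\alpha_k/(1+\alpha_k)$. For $\gamma<\rho$ it reads $4L\gamma^{-N}+O(\gamma^{-2N})$ and requires $k$ to be large enough. The bound~\eqref{matbound} holds for all $k$ and never exceeds $4L\gamma^{-N}$. When $\gamma<\rho$, it is asymptotic to $2L\gamma^{-N}$.

\paragraph{Zolotarev's ratio problem}
Theorem~\ref{thm:comp} follows from a statement that does not mention square roots. For disjoint compact sets $E,F$ in the Riemann sphere, let
\[
Z_n(E,F)=\inf_{R}\ \max_E|R|\,\max_F|1/R|,
\]
where $R$ runs over nonzero rational functions of degree at most $n$. A minimizer is called \emph{extremal}.

\begin{theorem}\label{thm:ratio}
Let $T$ be a rational function of degree $d\ge1$. Let $E_0,F_0$ be infinite compact subsets of the sphere such that $E=T^{-1}(E_0)$ and $F=T^{-1}(F_0)$ lie strictly on opposite sides of a circle or line. Then, for every $n\ge1$,
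\[
Z_{nd}(E,F)=Z_n(E_0,F_0).
\]
An extremal function $R_0$ for $Z_n(E_0,F_0)$ exists, and the extremal functions for $Z_{nd}(E,F)$ are exactly the nonzero multiples of $R_0\circ T$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Background}

\paragraph{Zeros and poles of extremal functions}
The first lemma is a standard reflection argument.

\begin{lemma}\label{lem:loc}
Let $\Delta_+,\Delta_-$ be the two open disks in the sphere bounded by a circle. Let $E\subset\Delta_+$ and $F\subset\Delta_-$ be infinite compact sets, and let $n\ge1$. Then $0<Z_n(E,F)<1$, and an extremal function exists. Every extremal function has $n$ zeros in $\Delta_+$ and $n$ poles in $\Delta_-$.
\end{lemma}

\begin{proof}
We may take $\Delta_\pm=H_\pm$. Put $s=Z_n(E,F)^{1/2}$. The function $(1-w)/(1+w)$ shows that $s<1$. Rescale a minimizing sequence, normalize its coefficients, and pass to a limit. This gives polynomials $P,Q$ of degree at most $n$, not both zero, with
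\begin{equation}\label{pair}
|P|\le s|Q|\ \text{on }E,\qquad |Q|\le s|P|\ \text{on }F.
\end{equation}
Since $E$ and $F$ are infinite, $P\ne0$, $Q\ne0$, and $s>0$. Every extremal function, suitably scaled, also gives such a pair. It therefore suffices to show that~\eqref{pair} forces $P$ to have $n$ zeros in $H_+$ and $Q$ to have $n$ zeros in $H_-$.

Modify $P$ as follows. Replace a factor $w-\zeta$ by $w+\bar\zeta$ if $\Re\zeta<0$, and by $w-\zeta-\eta$ if $\Re\zeta=0$. Append a factor $1-\eta w$ for each missing degree. For small $\eta>0$, each change decreases the modulus of the affected factor on $E$ and strictly increases it on $F$. Modify $Q$ in the mirror-image way.

The new polynomials $P_1,Q_1$ satisfy~\eqref{pair} and have no zeros on $F$ and $E$, respectively. If any change was made, one of the two inequalities is now strict on the whole of its set. Then $\max_E|P_1/Q_1|\max_F|Q_1/P_1|<s^2$, which is impossible.
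\end{proof}

\paragraph{Condensers}
We use the following facts; see~\cite{Ba,Go} and~\cite[Chapter VIII]{ST}. Let $E,F\subset\C$ be disjoint compact sets of positive capacity. Among signed measures $\sigma=\mu-\nu$, with $\mu$ and $\nu$ probability measures on $E$ and $F$, there is a unique minimizer of
\[
\iint\log\frac1{|x-y|}\,d\sigma(x)\,d\sigma(y).
\]
The minimum $W(E,F)$ is positive. The logarithmic potential $U$ of the minimizer satisfies $C_-\le U\le C_+$, where $C_+-C_-=W(E,F)$. Outside a set of capacity zero, $U=C_+$ on $E$ and $U=C_-$ on $F$. Finally, Gonchar's theorem states that
\begin{equation}\label{gonchar}
\lim_{n\to\infty}Z_n(E,F)^{1/n}=e^{-W(E,F)}.
\end{equation}

\paragraph{Zolotarev's functions}
By~\cite[Section 3]{G19}, for the iteration~\eqref{zolo} the function $T_{f_k}$ is Zolotarev's approximant of the sign function of degree $N=p^k$, scaled to have maximum $1$ on $[\alpha,1]$. Moreover $\alpha_k=T_{f_k}(\alpha)$. The classical parametrization of this approximant (\cite[Sections 50--51]{Ak}, \cite[(2.6), (2.8)]{GN}) gives
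\begin{equation}\label{param}
T_{f_k}\bigl(\alpha\sn(u;\alpha)\bigr)=\alpha_k\sn\!\left(\frac{K(\alpha_k)}{K(\alpha)}u;\alpha_k\right),
\qquad \rho(\alpha_k)=\rho(\alpha)^N .
\end{equation}
In particular, $f_k$ and $h_k$ are nondegenerate.

\subsection{Proofs}

\paragraph{Proof of Theorem~\ref{thm:ratio}}
We will turn a competitor on $(E,F)$ into an infinitesimal improvement of $R_0$. Infinitesimal perturbations form a linear space, so they can be summed over the fibers of $T$.

The conversion uses the next lemma. In $H_+$ it is the familiar formula for a local Dirichlet integral (compare~\cite{RS}). What matters here is that it persists in $H_-$, where its sign reverses. Our use of it is in the spirit of Ruttan's sufficient condition for global optimality~\cite{Rt} and of the Hardy space treatment of extremal Blaschke products by Fisher and Micchelli~\cite{FM}.

\begin{lemma}\label{lem:id}
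Let $Q$ be a polynomial of degree $N$ with all its zeros in $H_-$. Let $u=\widetilde Q/Q$ with $\deg\widetilde Q\le N$. There is a polynomial $\widehat Q$ of degree at most $N$ such that, whenever $Q(w)\ne0$,
\begin{equation}\label{id}
\Re\frac{\widehat Q(w)}{Q(w)}-|u(w)|^2
=\frac{\Re w}{\pi}\int_{-\infty}^\infty\left|\frac{u(it)-u(w)}{it-w}\right|^2dt .
\end{equation}
If instead all zeros of $Q$ lie in $H_+$, the same holds with the right-hand side negated.
\end{lemma}

\begin{proof}
Write $u^*(w)=\overline{u(-\bar w)}$. Let $v$ be $|u(\infty)|^2$ plus twice the sum of the principal parts of $uu^*$ in $H_-$. The poles of $u^*$ lie in $H_+$, so $v=\widehat Q/Q$ with $\deg\widehat Q\le N$. Since $(uu^*)^*=uu^*$, we have $uu^*=(v+v^*)/2$. Hence $\Re v=|u|^2$ on the imaginary axis.

For $w\in H_+$, the Poisson kernel $\Re w/(\pi|it-w|^2)$ reproduces $u$ and $\Re v$. Expanding $|u(it)-u(w)|^2$ gives~\eqref{id}. Multiplied by $|Q(w)|^2$, this identity reads
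\[
\Re\bigl(\widehat Q(w)\overline{Q(w)}\bigr)-|\widetilde Q(w)|^2
=\frac{\Re w}{\pi}\int_{-\infty}^\infty\frac{|B(it,w)|^2}{|Q(it)|^2}\,dt,
\]
where
\[
B(x,w)=\frac{\widetilde Q(x)Q(w)-\widetilde Q(w)Q(x)}{x-w}
\]
is a polynomial of degree less than $N$ in $x$. Both sides are polynomials in $\Re w$ and $\Im w$, so they agree on all of $\C$. The last assertion follows on replacing $w$ by $-w$.
\end{proof}

We now prove the theorem. After M\"obius changes of variable in the domain and the range of $T$, we may assume that $E\subset H_+$, $F\subset H_-$, and $T(0)=\infty$. Then $E_0,F_0\subset\C$. Write $T=a/b$ in lowest terms.

\smallskip
\emph{Step 1: the zeros and poles of $R_0\circ T$.}
For $x\in i\mathbb R$, and for $x=\infty$, define
\[
M_x(y)=-\frac{a'(x)-yb'(x)}{a(x)-yb(x)},\qquad
M_\infty(y)=-\frac{a_{d-1}-yb_{d-1}}{a_d-yb_d},
\]
where $a_j,b_j$ are the coefficients of $a,b$. For $y\in E_0\cup F_0$, all $d$ solutions of $T(w)=y$ are finite, and
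\[
M_x(y)=\sum_{T(w)=y}\frac1{w-x},\qquad M_\infty(y)=\sum_{T(w)=y}w .
\]
Sums over fibers always count multiplicity. Thus $\Re M_x>0$ on $E_0$ and $\Re M_x<0$ on $F_0$. In particular, $M_x$ is a nonconstant M\"obius map, and its pole is $T(x)$. The disks $\Delta_\pm(x)=M_x^{-1}(H_\pm)$ contain $E_0$ and $F_0$, respectively, and $T(x)$ lies on their common boundary.

By Lemma~\ref{lem:loc}, an extremal function $R_0$ exists. It has degree $n$, and its zeros lie in
\[
D_+=\bigcap_{x\in i\mathbb R\cup\{\infty\}}\Delta_+(x).
\]
A M\"obius map sending a point of $F_0$ to infinity turns every $\Delta_+(x)$ into a Euclidean disk. It therefore turns $D_+$ into a convex set, so $D_+$ is connected. Also, $D_+$ does not meet the curve $T(i\mathbb R\cup\{\infty\})$. Off this curve, the number of solutions of $T(w)=y$ in $H_+$ is locally constant. That number is $d$ on $E_0\subset D_+$, so it is $d$ on all of $D_+$.

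Hence $R=R_0\circ T$ has $nd$ zeros in $H_+$. In the same way, it has $nd$ poles in $H_-$. The zeros and poles of $R_0$ are finite, because $\infty=T(0)$ lies on the boundary of $\Delta_\pm(0)$. We can thus write $R_0=P_0/Q_0$ with $\deg P_0=\deg Q_0=n$. Then $R=P/Q$, where
\[
P=b^nP_0(a/b),\qquad Q=b^nQ_0(a/b)
\]
have degree $nd$ and have all their zeros in $H_+$ and $H_-$, respectively.

\smallskip
\emph{Step 2: sums over fibers.}
For a polynomial $f$ of degree at most $nd$, put
\[
f^\flat(y)=\sum_{T(w)=y}\frac{f(w)}{b(w)^n}.
\]
Since $a$ and $b$ are coprime and one of them has degree $d$, we have $|f|\le C(|a|+|b|)^n$ on $\C$. Hence $|f/b^n|\le C(1+|T|)^n$ on the sphere. The function $f^\flat$ is analytic away from the critical values of $T$ and is bounded by $Cd(1+|y|)^n$. It is therefore a polynomial of degree at most $n$. Wherever the denominators do not vanish,
\begin{equation}\label{trace}
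\sum_{T(w)=y}\frac{f(w)}{P(w)}=\frac{f^\flat(y)}{P_0(y)},\qquad
\sum_{T(w)=y}\frac{f(w)}{Q(w)}=\frac{f^\flat(y)}{Q_0(y)} .
\end{equation}

\smallskip
\emph{Step 3: a competitor gives a descent direction.}
Scale $R_0$ so that $\max_{E_0}|R_0|=\max_{F_0}|1/R_0|=s$, where $s^2=Z_n(E_0,F_0)$. Let $\widetilde R=\widetilde P/\widetilde Q$ be extremal for $Z_{nd}(E,F)$. It exists by Lemma~\ref{lem:loc}. It is at least as good as $R$, so we can scale it to have $|\widetilde R|\le s$ on $E$ and $|\widetilde R|\ge1/s$ on $F$.

Suppose that $\widetilde R/R$ is not constant. Apply Lemma~\ref{lem:id} to $\widetilde Q/Q$ and to $\widetilde P/P$, obtaining $\widehat Q$ and $\widehat P$. At a point $w\in E$ with $|R(w)|=s$, we have $|\widetilde R(w)|\le|R(w)|$, and so
\[
\Re\frac{\widehat P(w)}{P(w)}\le\left|\frac{\widetilde P(w)}{P(w)}\right|^2
\le\left|\frac{\widetilde Q(w)}{Q(w)}\right|^2\le\Re\frac{\widehat Q(w)}{Q(w)} .
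\]
At least one of $\widetilde P/P$ and $\widetilde Q/Q$ is nonconstant, so one of the outer inequalities is strict. At a point $w\in F$ with $|R(w)|=1/s$, all three inequalities are reversed, and again one is strict.

If $y\in E_0$ and $|R_0(y)|=s$, then every point of the fiber over $y$ is of the first kind. If $y\in F_0$ and $|R_0(y)|=1/s$, then every point of the fiber is of the second kind. Summing with~\eqref{trace}, we find that
\[
V=\widehat P^\flat/P_0-\widehat Q^\flat/Q_0
\]
has negative real part on $\{y\in E_0:|R_0(y)|=s\}$ and positive real part on $\{y\in F_0:|R_0(y)|=1/s\}$.

Consider the functions
\[
R_t=\frac{P_0+t\widehat P^\flat}{Q_0+t\widehat Q^\flat},
\]
which have degree at most $n$. On neighborhoods of the two compact sets just named,
\[
\log|R_t|=\log|R_0|+t\Re V+O(t^2)
\]
uniformly. As $t\to0$, we also have $R_t\to R_0$ uniformly on $E_0$ and $1/R_t\to1/R_0$ uniformly on $F_0$. For small $t>0$, it follows that $\max_{E_0}|R_t|<s$ and $\max_{F_0}|1/R_t|<s$. This contradicts the extremality of $R_0$.

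Therefore $\widetilde R$ is a multiple of $R_0\circ T$, and $Z_{nd}(E,F)=s^2$. \qed

\paragraph{Proof of Theorem~\ref{thm:comp}}
By counting degrees, the map $g\mapsto T_g$ is a bijection from the nondegenerate elements of $\R_d$ to the odd rational functions of degree $d$ that vanish at $0$. Also,
\begin{equation}\label{Tcomp}
r(z)=g(z)h(z/g(z)^2)\quad\Longleftrightarrow\quad T_r=T_h\circ T_g .
\end{equation}

Put $E=\sqrt S$. We first relate~\eqref{err} to $Z_n(E,-E)$, using the substitution that links Zolotarev's third and fourth problems~\cite{IT}. For $0<\lambda<1$, put $\kappa=(1-\lambda^2)/(1+\lambda^2)$. The disks $|t-1|\le2\lambda/(1+\lambda^2)$ and $|t-\kappa|\le\lambda|t+\kappa|$ coincide. Hence
\begin{equation}\label{cayley}
e(r,S)\le\frac{2\lambda}{1+\lambda^2}
\quad\Longleftrightarrow\quad
\max_E|R|\le\lambda,\quad\text{where }R=\frac{1-\kappa T_r}{1+\kappa T_r}.
\end{equation}
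Since $R(-w)=1/R(w)$, for $r\in\R_n$ these conditions imply $Z_n(E,-E)\le\lambda^2$.

Now take $\lambda^2=Z_n(E,-E)$. By Theorem~\ref{thm:ratio} with $T(w)=w$, the extremal function is unique up to a constant factor. By Lemma~\ref{lem:loc}, it has degree $n$ and can be normalized by $R(0)=1$. The function $1/R(-w)$ is also extremal and has the same normalization, so it equals $R(w)$. Thus $\max_E|R|=\lambda$. Moreover, $\kappa^{-1}(1-R)/(1+R)$ is odd, has degree $n$, and vanishes at $0$. It equals $T_r$ for some nondegenerate $r\in\R_n$. By~\eqref{cayley}, this $r$ is a best approximant, and
\begin{equation}\label{epsZ}
\varepsilon_n(S)=\frac{2\sqrt{Z_n(E,-E)}}{1+Z_n(E,-E)} .
\end{equation}
Any best approximant yields an extremal function through~\eqref{cayley}. That function has degree $n$, so the approximant is nondegenerate and the function takes the value $1$ at $0$. The best approximant is therefore unique.

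Next let $S$ be saturated for $g$, and let $y\in E_0=T_g(E)$. The fiber over $y$ lies in $H_+$. The fibers over $0$ and $\infty$ are symmetric about the origin, so $y\ne0,\infty$. Write $g=g_1/g_2$ in lowest terms; nondegeneracy gives $g_1(0)\neq0$. The fiber over $y$ consists of the roots of $wg_2(w^2)-yg_1(w^2)$. Hence
\[
\frac{g_2(0)}{y\,g_1(0)}=\sum_{T_g(w)=y}\frac1w\in H_+ .
\]
So $g(0)$ is finite and nonzero, and the scaling $g(0)=1$ puts $E_0$ in $H_+$.

Under any scaling with $E_0\subset H_+$, we have $E_0=\sqrt{S_g}$ and $T_g^{-1}(\pm E_0)=\pm E$. Theorem~\ref{thm:ratio} gives $Z_{nd}(E,-E)=Z_n(E_0,-E_0)$. Since $T_g(0)=0$, it also shows that the normalized extremal functions satisfy $R=R_0\circ T_g$. The constant $\kappa$ is the same in the two problems. Now~\eqref{comp} follows from~\eqref{Tcomp} and~\eqref{epsZ}. \qed

\paragraph{Proof of Theorem~\ref{thm:converse}}
Put $E=\sqrt S$, $T=T_g$, and $G=T^{-1}(T(E))$, so that $G\supsetneq E$. Let $W=W(E,-E)$. By~\eqref{gonchar} and~\eqref{epsZ},
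\[
\varepsilon_N(S)^{1/N}\to e^{-W/2}<1 .
\]

Suppose that $r(z)=g(z)h(z/g(z)^2)$ has error $2\lambda/(1+\lambda^2)<1$, with $0<\lambda<1$. The function $R$ in~\eqref{cayley} has degree at most $nd$, and it is a function of $T$. Hence $|R|\le\lambda$ on $G$, and $|R|\ge1/\lambda$ on $-G$.

If $G$ meets $-G$, this is impossible. Then every such $r$ has error at least $1$, and the theorem follows. Otherwise $G\subset\C$, and in all cases $e(r,S)\ge Z_{nd}(G,-G)^{1/2}$. By~\eqref{gonchar}, it remains to prove that $W(G,-G)<W$.

Clearly $W(G,-G)\le W$. Suppose that equality holds. By uniqueness, the two condensers have the same minimizing measure, and its potential $U$ is odd. Thus $U\le W/2$ everywhere, and $U=W/2$ on $G$ outside a set of capacity zero.

The set $\Omega=\C\setminus(E\cup-E)$ is connected. Indeed, it is the preimage under squaring of the connected set $\C\setminus S$, which contains the branch point $0$. The function $U$ is harmonic in $\Omega$ and $U(0)=0$, so $U<W/2$ throughout $\Omega$. Therefore $G\setminus E\subset\Omega$ has capacity zero.

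On the other hand, choose $w_2\in G\setminus E$ and $w_1\in E$ with $T(w_1)=T(w_2)$. Let $B_2$ be a disk about $w_2$ that does not meet $E$. Since $T$ is open, there is a disk $B_1$ about $w_1$ with $T(B_1)\subset T(B_2)$. Then
\[
T(E\cap B_1)\subset T(G\cap B_2).
\]
The set $E\cap B_1$ has positive capacity because $S$ is full. Images and preimages under nonconstant rational maps preserve sets of capacity zero. So $G\cap B_2\subset G\setminus E$ has positive capacity, a contradiction. \qed

\paragraph{Proof of Corollary~\ref{cor:dich}}
By~\eqref{Tcomp}, $f_k$ is a nondegenerate element of $\R_{N_k}$. Theorem~\ref{thm:comp} with $n=1$ shows that (c) implies (a), and (a) trivially implies (b).

If $k>j$, then every multiple of $f_k$ has the form $f_j(z)h(z/f_j(z)^2)$ with $h\in\R_{N_k/N_j}$. If $S$ is not saturated for some $f_j$, Theorem~\ref{thm:converse} therefore shows that the lower limit in (b) exceeds $1$. \qed

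\paragraph{Proof of Theorem~\ref{thm:zolo}}
Write $K=K(\alpha)$, $K_k=K(\alpha_k)$, and $K_k'=K(\alpha_k')$. Put $t=K\log\gamma/\log\rho$ and $t_k=K_kt/K$. Then $\beta=\alpha\sn(t;\alpha)$. By~\eqref{beta} and~\eqref{param},
\[
\beta_k=T_{f_k}(\beta)=\alpha_k\sn(t_k;\alpha_k).
\]
Define
\[
E_k=\{\alpha_k\sn(v;\alpha_k):t_k\le\Re v\le2K_k-t_k\},
\]
so that $E_0=\sqrt{\Sigma_\gamma}$.

Two points have the same image under $\sn(\cdot;\alpha_k)$ exactly when they are related by the periods $4K_k$ and $2iK_k'$ and the reflection $v\mapsto2K_k-v$. Hence $\alpha_k\sn(v;\alpha_k)\in E_k$ if and only if $\Re v\in[t_k,2K_k-t_k]$ modulo $4K_k$. By~\eqref{param}, $T_{f_k}^{-1}(E_k)=E_0$. So $\Sigma_\gamma$ is saturated for $f_k$. By Theorem~\ref{thm:comp} with $n=1$, proving~\eqref{exact} amounts to minimizing $\max_{y\in E_k}|c/y-1|$ over constants $c$.

The set $E_k$ contains $y_1=\beta_k$ and $y_2=\alpha_k/\beta_k$, which correspond to $v=t_k$ and $v=t_k+iK_k'$. We claim that it lies in the disk with diameter $[y_1,y_2]$. Equivalently,
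\begin{equation}\label{disk}
\frac{\Re y}{\alpha_k+|y|^2}\ge\frac{\beta_k}{\alpha_k+\beta_k^2},\qquad y\in E_k .
\end{equation}
Write $y=\alpha_k\sn(\xi+i\eta;\alpha_k)$ with $t_k\le\xi\le K_k$. Put $s=\sn(\xi;\alpha_k)$, $\sigma=\sn^2(\eta;\alpha_k')$, and $D=\dn(\eta;\alpha_k')$, so that $D^2=1-(1-\alpha_k^2)\sigma$. The addition formula gives
\[
\frac{\Re y}{\alpha_k}=\frac{sD}{1-\sigma+\alpha_k^2s^2\sigma},\qquad
\frac{|y|^2}{\alpha_k^2}=\frac{s^2+\sigma-s^2\sigma}{1-\sigma+\alpha_k^2s^2\sigma}.
\]
Consequently,
\[
\frac{\Re y}{\alpha_k+|y|^2}=\frac{s}{1+\alpha_ks^2}\cdot\frac{D}{1-(1-\alpha_k)\sigma}.
\]
The second factor is at least $1$, since
\[
D^2-(1-(1-\alpha_k)\sigma)^2=(1-\alpha_k)^2\sigma(1-\sigma)\ge0 .
\]
The first factor increases with $s\in[0,1]$, and $s\ge\beta_k/\alpha_k$. This proves~\eqref{disk}.

We have $c_k=2y_1y_2/(y_1+y_2)$ and $\delta_k=(y_2-y_1)/(y_2+y_1)$. The map $y\mapsto c_k/y$ sends the disk with diameter $[y_1,y_2]$ onto the disk of radius $\delta_k$ about $1$. No constant does better, because $|c-y_1|\le\delta y_1$ and $|c-y_2|\le\delta y_2$ imply $\delta\ge\delta_k$. This proves~\eqref{exact}.

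For~\eqref{bounds}, put $\varrho=\rho^N$ and $\zeta=\exp(\pi v/K_k')$. Then
\begin{equation}\label{prod}
\frac{1-\sqrt{\alpha_k}\sn(v;\alpha_k)}{1+\sqrt{\alpha_k}\sn(v;\alpha_k)}
=\frac1\zeta\prod_{j=0}^\infty
\frac{(1+\zeta^2\varrho^{-8j-2})(1+\zeta^{-2}\varrho^{-8j-6})}
{(1+\zeta^{-2}\varrho^{-8j-2})(1+\zeta^2\varrho^{-8j-6})}.
\end{equation}
To verify this, note that both sides have periods $2iK_k'$ and $4K_k$. On the right, the second period acts by $\zeta\mapsto\varrho^4\zeta$, which shifts the index $j$. Modulo periods, both sides have simple zeros at $K_k\pm iK_k'/2$, simple poles at $-K_k\pm iK_k'/2$, and no other zeros or poles. Both equal $1$ at $v=0$.

Let $\lambda\in(0,1)$ be the value of~\eqref{prod} at $v=t_k$, where $\zeta=\gamma^N$. Then $\delta_k=2\lambda/(1+\lambda^2)$. The function $x\mapsto(1+\zeta^2x)/(1+\zeta^{-2}x)$ is increasing, so every term of the product is at least $1$. For an upper bound, use
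\[
1+\zeta^{-2}\varrho^{-8j-6}\le1+\zeta^{-2}\varrho^{-8j-2},\qquad
1+\zeta^2\varrho^{-8(j+1)-2}\le1+\zeta^2\varrho^{-8j-6}.
\]
These show that the product is at most $1+\zeta^2\varrho^{-2}$. Thus
\[
\gamma^{-N}\le\lambda\le\gamma^{-N}\left(1+(\gamma/\rho)^{2N}\right),
\]
and~\eqref{bounds} follows.

Finally, let $S$ be full, and suppose that a multiple of $f_k$ is best on $S$ for infinitely many $k$. Then condition (b) of Corollary~\ref{cor:dich} holds, so $S$ is saturated for every $f_k$. By~\eqref{param}, the points
\[
\alpha\sn\bigl(u+2ijK(\alpha')/p^k;\alpha\bigr),\qquad j\in\mathbb Z,
\]
lie in a single fiber of $T_{f_k}$. As $k\to\infty$, their squares become dense in a level curve of $|\varphi|$. Since $S$ is closed, it contains every level curve that it meets. With $\gamma=\min_S|\varphi|$, we obtain $\partial\Sigma_\gamma\subset S\subset\Sigma_\gamma$. The complement of $S$ is connected, so $S=\Sigma_\gamma$. \qed

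\paragraph{Proof of Corollary~\ref{cor:matrix}}
Apply the definition of an $L$-spectral set to $c_kf_k(z)/\sqrt z-1$ and use~\eqref{exact}. For a normal matrix, the error of a rational function is its largest scalar error on the spectrum. The remaining assertions follow from~\eqref{exact} and the uniqueness of the best approximant. \qed

\section{Practical Considerations}\label{sec:practical}

Theorem~\ref{thm:zolo} requires no additional matrix operations. The sequence $\beta_k$ is obtained by running the scalar iteration at the single point $\beta^2$. The numbers $\delta_k$ can therefore be computed in advance. Under the hypotheses of Corollary~\ref{cor:matrix}, the first $k$ with $L\delta_k$ below a given tolerance is a rigorous stopping index in exact arithmetic.

For stability, \cite{G19} recommends a coupled iteration that computes $Y_k=X_k^{-1}A$ and $X_k^{-1}$. Since $Y_kA^{-1/2}=X_k^{-1}A^{1/2}=T_{f_k}(A^{1/2})$, the inclusion~\eqref{disk} gives
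\[
\left\|\frac{c_k}{\alpha_k}Y_kA^{-1/2}-I\right\|_2
=\left\|\frac{c_k}{\alpha_k}X_k^{-1}A^{1/2}-I\right\|_2\le L\delta_k .
\]
Our optimality statements compare rational functions of a given type. They do not address operation counts or rounding errors, and we do not claim that~\eqref{matbound} is sharp when $L>1$.

\section{Examples}\label{sec:examples}

\paragraph{Sets symmetric under inversion}
For $g(z)=(1+z)/2$, the fibers of $T_g$ are the pairs $\{w,1/w\}$. Every $S$ that is invariant under $z\mapsto1/z$ therefore satisfies
\[
r_{2n}(z,S)=\frac{1+z}{2}\,r_n\!\left(\frac{4z}{(1+z)^2},S_g\right).
\]
Consider the cross $S=[1/b,b]\cup\{e^{i\vartheta}:|\vartheta|\le\Theta\}$, with $b>1$ and $0<\Theta<\pi$. Here $S_g$ is the interval $[4b/(1+b)^2,\sec^2(\Theta/2)]$. Take one Newton step, and then run the Zolotarev iteration for this interval. Up to constant factors, the iterates are the best approximants on the cross of orders $2p^k$.

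\paragraph{Circular arcs}
On the arc $S=\{e^{i\vartheta}:|\vartheta|\le\Theta\}$, Gawlik and Nakatsukasa~\cite[Section 2]{GN} construct a function $g$ of type $(m,m)$ with $|g|=1$ for which $\arg(g/\sqrt z)$ equioscillates at $2m+2$ points. They prove that it is optimal among functions of modulus one on the unit circle.

By equioscillation, each interior point of the arc $T_g(\sqrt S)$ has $2m+1$ preimages in $\sqrt S$. Hence $g$ is nondegenerate and $S$ is saturated for $g$. Theorem~\ref{thm:comp} shows that a multiple of $g$ minimizes~\eqref{err} among all complex rational functions of type $(m,m)$.

\paragraph{Domains with corners}
Let $S$ be a closed Jordan domain whose boundary is piecewise continuously differentiable, has no cusps, and has $J\ge1$ corners. Suppose that $S$ is saturated for a nondegenerate $g\in\R_d$.

If $T_g$ has local degree $j$ at a boundary point of $\sqrt S$, then, in a conformal coordinate at that point, $\sqrt S$ is invariant under rotation by $2\pi/j$. Its tangent cone is a single sector, so $j=1$. The fiber through a corner thus consists of $d$ distinct corners, and $d\le J$.

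By Corollary~\ref{cor:dich}, no iteration of the kind considered there attains the optimal rate on such a domain. This applies to rectangles and to the half-annulus $\{z:\Re z\ge0,\ \alpha^2\le|z|\le1\}$ discussed in~\cite[Section 5]{G19}.

\section{Conclusion}

The recursion for Zolotarev's approximants is an instance of a general composition law, which holds whenever the set of approximation is saturated for the inner function. On full sets, saturation is also necessary for an iteration to attain the optimal rate. The Zolotarev iterations themselves are exactly optimal, after rescaling, on all the regions $\Sigma_\gamma$. On sets such as rectangles, where the optimal rate is out of reach, it remains to determine the best rate attainable with steps of bounded order.

\end{document}
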